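# Dimensional Collapse for t-Distributed Stochastic Neighbor Embedding with Generalized Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an optimal t-SNE embedding uses all the dimensions it is given. For a smooth output kernel $k$ on $\mathbb R^s$, we prove that the equilibrium distributions of Gu and Auffinger do so for every input if and only if $-rk(r)/k'(r)$ is negative definite on $\mathbb R^{s-1}$. The same criterion governs finite data sets with positive loss. The Gaussian and all Student kernels satisfy it in every dimension. For the quartic and rippled kernels, there are full-dimensional inputs whose optimal planar pictures all lie exactly on a line.

## 1. Output Kernels and Flat Outputs

t-SNE [13] draws a data set in $\mathbb R^s$ by matching two probability distributions on pairs of points, one built from an input kernel and the other from an output kernel. Gu and Auffinger [5] proved that, for a broad class of kernels, optimal embeddings of large samples converge along subsequences to compactly supported equilibrium distributions.

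Their theorem bounds the size of the picture, but leaves open that the picture is degenerate. Can an optimal plot in the plane lie on a line? Can a third output dimension go unused? We show that one explicit function of the output kernel decides whether this is possible.

Fix $s\ge2$. The output kernel is $k(\|y-y'\|)$.

**Condition 1.** We have $k(r)=e^{-\phi(r^2)}$, where $\phi\in C^2([0,\infty))$, $\phi(0)=0$, $\phi'>0$ on $(0,\infty)$, and $\phi(t)\to\infty$ as $t\to\infty$. The derivative $k'$ is bounded.

This slightly strengthens the regularity assumed in [5] and holds for all eight output kernels considered there. Our main object is

$$\Psi(r)=\frac1{\phi'(r^2)}=-\frac{2r\,k(r)}{k'(r)},\qquad \Psi(0)=\frac1{\phi'(0)}\in(0,\infty].$$

**Definition 1.** The function $\Psi$ is *negative definite on $\mathbb R^\ell$* if $\Psi(0)<\infty$ and

$$\sum_{i,j}c_ic_j\Psi(\|y_i-y_j\|)\le0\tag{1.1}$$

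for all finite families $y_i\in\mathbb R^\ell$ and $c_i\in\mathbb R$ with $\sum_ic_i=0$.

**Definition 2.** A configuration in $\mathbb R^s$ is *flat* if it lies in an affine hyperplane. A joint law of inputs and outputs is flat if its output marginal is carried by an affine hyperplane.

### Setup and notation

An *admissible input* consists of a dimension $d>s$, a number $\rho\in(0,1)$, a probability measure $\mu_X$ on $\mathbb R^d$, and a kernel $\mathcal K(x,x',\sigma)=\exp(-w(\sigma\|x-x'\|^\theta))$ with $\theta>0$, subject to the following requirements.

1. The support $K$ of $\mu_X$ is compact with nonempty interior, and $\mu_X$ has a density that is continuous on $K$.
2. The function $w$ is $C^2$, with $w(0)=0$, $w'>0$, $w(t)\to\infty$, $tw'(t)$ nondecreasing, and $\int_0^\infty r^{d-1}w(r^\theta)e^{-w(r^\theta)}dr<\infty$.
3. For some $\sigma>0$ we have $\inf_{x\in K}F(x,\sigma)>0$, where

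$$F=\log\rho-\log A-\frac BA,\qquad A(x,\sigma)=\int\mathcal K\,d\mu_X(x'),\qquad B(x,\sigma)=-\int\mathcal K\log\mathcal K\,d\mu_X(x').\tag{1.2}$$

These are the hypotheses of [5], with the nonempty interior added. For $w(t)=t$, requirement 3 is automatic [5, Proposition 2]. The function $F(x,\cdot)$ is strictly increasing and has a unique zero $\sigma(x)>0$. The affinity

$$p(x,x')=\frac12\left(\frac{\mathcal K(x,x',\sigma(x))}{A(x,\sigma(x))}+\frac{\mathcal K(x',x,\sigma(x'))}{A(x',\sigma(x'))}\right)\tag{1.3}$$

is continuous and positive on $K^2$ [5, Lemmas 3 and 4, Proposition 3].

Let $\mathcal P_X$ be the set of probability measures on $K\times\mathbb R^s$ with first marginal $\mu_X$. We write $z=(x,y)$, $z'=(x',y')$ and $t=\|y-y'\|^2$. Double integrals are taken against $\mu\times\mu$. For $\mu\in\mathcal P_X$, put $Z=\iint e^{-\phi(t)}$, $q=e^{-\phi(t)}/Z$, and

$$I(\mu)=\iint p\log\frac pq=\iint p\log p+\iint p\,\phi(t)+\log Z.\tag{1.4}$$

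An *equilibrium* is a minimizer of $I$ on $\mathcal P_X$. Every equilibrium has compact support [5, Proposition 6].

For data $X_1,\dots,X_n$, let $p_{b|a}$, $b\ne a$, be the probabilities proportional to $\mathcal K(X_a,X_b,\sigma_a)$, with $\sigma_a$ chosen so that their entropy is $\log(n\rho)$. Put $p_{ab}=(p_{a|b}+p_{b|a})/(2n)$. The loss of $Y\in(\mathbb R^s)^n$ is

$$L_n(Y)=\sum_{a\ne b}p_{ab}\log\frac{p_{ab}}{q_{ab}},\qquad q_{ab}=\frac{k(\|Y_a-Y_b\|)}{\sum_{a'\ne b'}k(\|Y_{a'}-Y_{b'}\|)},$$

and $d_n^{(s)}$ denotes its infimum.

One notation will serve both problems. In the finite problem we take $\mu=n^{-1}\sum_a\delta_{(a,Y_a)}$ and $p(a,b)=n^2p_{ab}$, and we omit the pairs $a=b$ from all integrals. Then (1.4) equals $L_n(Y)$.

## 2. Main Results

Existence of equilibria is supplied by the tail hypothesis of [5].

**Condition 2.** As $R\to\infty$, either $k(\lambda R)/k(R)\to\lambda^{-\beta}$ for some $\beta\ge s$ and all $\lambda>0$, or $k(\lambda R)/k(R)\to0$ for all $\lambda>1$.

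Under Conditions 1 and 2, the following holds almost surely for an i.i.d. sample from an admissible input [5, Theorem 1]. If $L_n(Y^{(n)})-d_n^{(s)}\to0$, then the joint empirical measures are tight after translation, and all their limit points are equilibria.

**Theorem 1.** *Assume Condition 1, and suppose that $\Psi$ is negative definite on $\mathbb R^{s-1}$.*

*(a) For every $n\ge2$ and every symmetric probability array $(p_{ab})_{a\ne b}$, no flat configuration with positive loss is a local minimizer of $L_n$.*

*(b) For every admissible input, no equilibrium is flat.*

*(c) Assume also Condition 2, and let the data be i.i.d. from an admissible input. Almost surely, whenever $L_n(Y^{(n)})-d_n^{(s)}\to0$, the smallest eigenvalue of the empirical covariance of $Y^{(n)}$ has positive lower limit. Moreover, $\liminf_n\bigl(d_n^{(s-1)}-d_n^{(s)}\bigr)>0$.*

Our second result is the converse. The collapse it produces is exact and affects every global minimizer.

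**Theorem 2.** *Assume Conditions 1 and 2. Let $1\le\ell<s$, and suppose that $\Psi$ is not negative definite on $\mathbb R^\ell$.*

*(a) There is an admissible input for which the output of every equilibrium lies in an affine subspace of dimension $\ell$.*

*(b) There are $\rho\in(0,1)$ and arbitrarily large data sets such that, with Gaussian input kernel and perplexity $n\rho$, the infimum of $L_n$ is positive and attained, and every minimizer lies in an affine subspace of dimension $\ell$.*

Taking $\ell=s-1$ shows that, under Conditions 1 and 2, each of (a) and (b) in Theorem 1 is equivalent to negative definiteness of $\Psi$ on $\mathbb R^{s-1}$.

**Remark 1.** The input in Theorem 2(a) is uniform on a union of balls, with kernel $e^{-\sigma\|x-x'\|^\theta}$ for a large $\theta$. We do not know whether $\theta=2$ always suffices. Appendix A shows that it does for the quartic rational and rippled output kernels, with three balls in $\mathbb R^3$.

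We now place these results among earlier work. The functional (1.4) was introduced for the standard kernels by Auffinger and Fletcher [1] and generalized in [5]. Both papers concern convergence and compact support, and neither bounds the dimension of the output from below. The Student family is studied in [8], and gradient flows for general output kernels in [14].

The closest results we know concern collapse to a single point. Haridas and Murray [6] show, while constructing many critical points, that the constant embedding is not a local minimizer of the Cauchy energy. Li and Mossel [10] show that $n>s+1$ equidistant inputs are optimally sent to one point. Their example has zero loss, so the hypothesis of positive loss in Theorem 1(a) cannot be dropped. Our theorems treat every proper subspace and identify the kernels for which collapse is possible.

Several of our tools are classical. Stress forms, and the principle that their kernel bounds the dimension of a configuration, come from Connelly's work on rigidity [4]. Moving into an unused coordinate is a familiar step in low-rank semidefinite programming [3]. Lemma 5 uses Zermelo's argument for paired comparisons [15]. The invariance of Gaussian affinities under a shift of squared distances appears in [9], and [2] uses it to produce arbitrary t-SNE outputs from near-simplices.

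### 2.1 Outline of the paper

Section 3 shows that flat outputs are unstable when $\Psi$ is negative definite. Section 4 constructs collapsing inputs otherwise and proves both theorems. Section 5 applies the criterion to specific kernels.

## 3. Instability of Flat Outputs

In this section we assume Condition 1, and $\mu$ is a compactly supported element of $\mathcal P_X$ or a finite configuration. Define the *stress* $\omega$, its row integral $D$, and the *stress form* $\mathcal Q$ by

$$\omega(z,z')=(p-q)\,\phi'(t),\qquad D(z)=\int\omega(z,z')\,d\mu(z'),$$

$$\mathcal Q(v)=\frac12\iint\omega\,\bigl(v(z)-v(z')\bigr)^2=\int Dv^2\,d\mu-\iint\omega\,v(z)v(z').\tag{3.1}$$

**Lemma 1.** *Let $\mu$ be an equilibrium or a local minimizer of $L_n$. Then $\mathcal Q(v)=0$ for every affine function $v$ of $y$. If $\mu$ is flat, then $\mathcal Q(v)\ge0$ for all bounded $v$, and $D\ge0$ almost everywhere.*

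*Proof.* Suppose a perturbation changes $t$ to $t+\tau\dot t$, with $\dot t$ bounded. By (1.4), the derivative of the loss at $\tau=0$ is $\iint\omega\,\dot t$.

Stretching by $\sqrt{1+\tau}$ along a unit vector $\mathbf e$ gives $\dot t=(\mathbf e\cdot(y-y'))^2$. Both signs of $\tau$ are allowed, which proves the first assertion.

Now let $\mathbf e$ be normal to a hyperplane carrying the output. Moving $y$ to $y+\sqrt\tau\,v(z)\mathbf e$ gives $\dot t=(v(z)-v(z'))^2$ for $\tau\ge0$. Hence $\mathcal Q(v)\ge0$.

In the finite problem, $D(a)=n\mathcal Q(\mathbf 1_{\{a\}})\ge0$. In the continuum problem, multiply the displacement by an independent uniform sign. The resulting law is still in $\mathcal P_X$, and the average of $\dot t$ over the signs is $v(z)^2+v(z')^2$. Thus $\int Dv^2d\mu\ge0$ for all bounded $v$. ∎

The function $\Psi$ enters through the identity $\omega\Psi=p-q$.

**Lemma 2.** *If $\mu$ in Lemma 1 is flat and $\Psi$ is negative definite on $\mathbb R^{s-1}$, then $D=0$ almost everywhere.*

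*Proof.* By Schoenberg's embedding theorem [11], there are continuous functions $H_1,H_2,\dots$ on the hyperplane such that

$$\Psi(\|y-y'\|)=\Psi(0)+\sum_j\bigl(H_j(y)-H_j(y')\bigr)^2.\tag{3.2}$$

Since $p$ and $q$ both have integral one, dominated convergence gives

$$0=\iint(p-q)=\iint\omega\,\Psi(\|y-y'\|)=\Psi(0)\int D\,d\mu+2\sum_j\mathcal Q(H_j).$$

By Lemma 1, $D\ge0$ and every $\mathcal Q(H_j)\ge0$. As $\Psi(0)>0$, the claim follows. ∎

**Proposition 1.** *If $\Psi$ is negative definite on $\mathbb R^{s-1}$, then every flat local minimizer of $L_n$ has zero loss.*

*Proof.* By Lemmas 1 and 2, the matrix of $\mathcal Q$ is positive semidefinite with zero diagonal. It therefore vanishes, so $\omega(a,b)=0$ for $a\ne b$. Since $\phi'>0$ on $[0,\infty)$, we have $p_{ab}=q_{ab}$. ∎

In the continuum, $D=0$ does not immediately force $\omega=0$. We use a dimension count instead.

**Proposition 2.** *If $\Psi$ is negative definite on $\mathbb R^{s-1}$, then no admissible input has a flat equilibrium.*

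*Proof.* Let $\mu$ be a flat equilibrium with support $S$. Since $S$ is compact, it projects onto $K$. By (3.1) and Lemmas 1 and 2, $-\iint\omega\,v(z)v(z')\ge0$ for all bounded $v$. Approximating point masses shows that the continuous kernel $-\omega$ is positive semidefinite on $S$.

The input kernel equals one on the diagonal and is smaller elsewhere. Thus (1.3) gives

$$2p(x,x')<p(x,x)+p(x',x')\qquad(x\ne x').\tag{3.3}$$

As $\phi\in C^2$, we have $\omega(z,z')=\phi'(0)\bigl(p(x,x')-1/Z\bigr)+O(t)$ uniformly on $S^2$. With (3.3), this yields

$$0\le2\omega(z,z')-\omega(z,z)-\omega(z',z')\le C\|y-y'\|^2.$$

The Cauchy–Schwarz inequality for $-\omega$ now gives

$$|\omega(z,z'')-\omega(z',z'')|\le C\|y-y'\|\qquad(z,z',z''\in S).$$

We have $p=q+\omega\Psi$, and $q$ and $\Psi$ are Lipschitz in the output variables on bounded sets. Therefore

$$\sup_{x''\in K}|p(x,x'')-p(x',x'')|\le C\|y-y'\|\qquad(z,z'\in S).\tag{3.4}$$

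Define $\Gamma:K\to C(K)$ by $\Gamma(x)=p(x,\cdot)$. By (3.4), $\Gamma(K)$ is a Lipschitz image of a subset of $\mathbb R^{s-1}$, so its $s$-dimensional Hausdorff measure is zero. Szpilrajn's theorem [7, Chapter VII] says that such a separable metric space has topological dimension at most $s-1$.

On the other hand, $\Gamma$ is continuous, and it is injective by (3.3). Hence $\Gamma(K)$ is homeomorphic to the compact set $K$, which contains a ball of dimension $d>s$. This is a contradiction. ∎

## 4. Proofs of the Main Theorems

In Sections 4.1–4.5 we assume the hypotheses of Theorem 2. We first build a problem with finitely many input types whose minimizer lies in $\mathbb R^\ell$. We then show that exact collapse survives perturbation, and that suitable perturbations arise from perplexity calibration.

### 4.1 A uniform bound on minimizers

The functional (1.4) makes sense for any compact metric probability space $(K,\mu_X)$ and any continuous symmetric $p>0$ with $\iint p=1$. In this setting, *minimizer* will mean a compactly supported measure that is optimal among compactly supported elements of $\mathcal P_X$. This includes all equilibria. Set

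$$W(x,y)=\int\left[p(x,x')\phi(\|y-y'\|^2)+\frac{k(\|y-y'\|)}Z\right]d\mu(z').$$

**Lemma 3.** *Given $0<c<1<C$, there are $R$ and $n_0$ such that the following holds whenever $c\le p\le C$. Every minimizer has output diameter at most $R$, and for every $y_*\in\mathbb R^s$,*

$$W(x,y)\le W(x,y_*)\quad\text{for }\mu\text{-almost every }(x,y).\tag{4.1}$$

*In the finite problem with $n\ge n_0$, minimizers exist and satisfy the same conclusions.*

*Proof.* We follow [5, Proposition 6], keeping the constants uniform. Move a fraction $\tau$ of the mass of a set $E$ to the output $y_*$. The derivative of the loss at $\tau=0$ is $2\int_E(W(x,y_*)-W(x,y))\,d\mu$, which gives (4.1). In the finite problem, moving $Y_a$ to $y_*$ changes the loss by at most $\frac2n(W(a,y_*)-W(a,Y_a))$, because $\log u\le u-1$. So (4.1) holds there too.

Let $T$ and $\bar Z$ be the averages of $\phi(t)$ and $e^{-\phi(t)}$ over pairs, and put $J=T+\log\bar Z$. We use two facts from [5].

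- The loss is at least $cJ/2-\log2$. This is [5, Lemma 6], whose proof applies equally to densities.
- Along configurations with $n\to\infty$, boundedness of $J$ implies boundedness of $T$ [5, Lemma 9].

By the second fact, each bound on $J$ gives a bound on $T$ that is uniform over all sufficiently large $n$. Sampling and the law of large numbers extend this to compactly supported measures. Hence there are $M$ and $n_0\ge4$ such that loss at most $\log C$ implies $T\le M$. The constant output has loss at most $\log C$. For fixed $n\ge n_0$, the bound on $T$ bounds all distances, so the infimum is attained.

For a minimizer, Jensen's inequality gives $Z\ge e^{-M}/2$. Choose $y_*$ with $\int\phi(\|y_*-y'\|^2)\,d\mu\le M$. By Markov's inequality, three quarters of the mass lies within a distance $R_0=R_0(M)$ of $y_*$. Then

$$W(x,y_*)\le CM+2e^M,\qquad W(x,y)\ge\tfrac c2\,\phi\bigl((\|y-y_*\|-R_0)_+^2\bigr).$$

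Together with (4.1), these inequalities bound the diameter. ∎

### 4.2 A reference configuration

**Lemma 4.** *If $\Psi(0)<\infty$, then (1.1) fails for some family in $\mathbb R^\ell$ satisfying both $\sum_ic_i=0$ and $\sum_ic_iy_i=0$.*

*Proof.* Suppose that (1.1) holds for all such families. The weights $(1,-2,1)$ on three equally spaced collinear points give $\Psi(2r)\le4\Psi(r)$. Hence $\Psi(r)\le C(1+r^2)$.

Take any family with $\sum_ic_i=0$. For $u\in\mathbb R^\ell$, the points $y_i,\ y_i+u$ with weights $c_i,\ -c_i$ satisfy both constraints. Therefore

$$\sum_{i,j}c_ic_j\Psi(\|y_i-y_j\|)\le\sum_{i,j}c_ic_j\Psi(\|y_i-y_j-u\|).$$

Average over $u\sim N(0,2\tau I_\ell)$. Write $\Psi_\tau(y)=\mathbb E\,\Psi(\|y-u\|)$ and $g(\tau)=\Psi_\tau(0)$. The function $\Psi_\tau$ is radial and solves the heat equation, so its gradient at zero vanishes and its Hessian there is $g'(\tau)I_\ell/\ell$. Differentiating the Gaussian density and using the quadratic growth of $\Psi$ shows that its third derivatives are $O(\tau^{-1/2})$ on bounded sets as $\tau\to\infty$. Taylor's formula gives

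$$\sum_{i,j}c_ic_j\Psi(\|y_i-y_j\|)\le-\frac{g'(\tau)}\ell\Bigl\|\sum_ic_iy_i\Bigr\|^2+O(\tau^{-1/2}).$$

Since $g>0$, we have $\limsup_{\tau\to\infty}g'(\tau)\ge0$. Thus $\Psi$ is negative definite on $\mathbb R^\ell$, contrary to assumption. ∎

If $\Psi(0)<\infty$, fix a family from Lemma 4 with distinct points $y_1,\dots,y_N\in\mathbb R^\ell\subset\mathbb R^s$ and all $c_i\ne0$. If $\Psi(0)=\infty$, take three equally spaced collinear points with weights $(1,-2,1)$. Put $t^0_{ij}=\|y_i-y_j\|^2$ and $\Psi_{ij}=\Psi(\|y_i-y_j\|)$.

Let $\mathcal A\subset\mathbb R^N$ consist of the restrictions of affine functions to these points. Then $\dim\mathcal A\le\ell+1$, and $\mathbf c=(c_i)$ is orthogonal to $\mathcal A$. Let $G$ be $\mathbf c\mathbf c^{\mathsf T}$ plus a small positive multiple of the orthogonal projection onto $\mathcal A^\perp$. This matrix is positive semidefinite, has kernel $\mathcal A$ and positive diagonal, and satisfies

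$$\operatorname{tr}G+\phi'(0)\,\Sigma>0,\qquad\text{where }\Sigma=\sum_{i\ne j}G_{ij}\Psi_{ij}.\tag{4.2}$$

Indeed, (4.2) is immediate if $\phi'(0)=0$. Otherwise its left side is $\phi'(0)\sum_{i,j}G_{ij}\Psi_{ij}$, which is positive when the added multiple is small.

Let $m_1,\dots,m_N>0$ sum to one; we choose them in Section 4.5. Let $\nu^0=\sum_im_i\delta_{(i,y_i)}$, with normalizer $Z^0$ and output density $q^0_{ij}=e^{-\phi(t^0_{ij})}/Z^0$. Define

$$\pi_{ij}=-\frac{G_{ij}\Psi_{ij}}{m_im_j}\quad(i\ne j),\qquad\pi_{ii}=\frac{G_{ii}\,\Sigma}{m_i^2\operatorname{tr}G},\qquad\bar p=q^0+\varepsilon\pi.$$

Since $\sum_{i,j}m_im_j\pi_{ij}=0$, the matrix $\bar p$ is a positive probability density for small $\varepsilon>0$. The *block problem* is (1.4) on $K=\{1,\dots,N\}$, with masses $m_i$ and affinity $\bar p$.

The stress of $\nu^0$ is $\varepsilon\omega^0$, where $\omega^0_{ij}=\pi_{ij}\phi'(t^0_{ij})$. For $i\ne j$ we have $m_im_j\omega^0_{ij}=-G_{ij}$. As $G$ annihilates affine functions, (4.2) gives

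$$D_i:=\sum_jm_j\omega^0_{ij}=\frac{G_{ii}}{m_i}\left(1+\frac{\phi'(0)\Sigma}{\operatorname{tr}G}\right)>0,\qquad\sum_jm_j\omega^0_{ij}(y_i-y_j)=0.\tag{4.3}$$

Consider any probability space divided into blocks of masses $m_i$, and view elements of $\mathcal A$ as functions constant on blocks. If $v\in L^2$ has block means $\bar v_i$, expanding the square gives

$$\mathcal Q^0(v):=\frac12\iint\omega^0\,(v(z)-v(z'))^2=\bar v^{\mathsf T}G\bar v+\sum_iD_i\int_{\text{block }i}(v-\bar v_i)^2\ \ge\ \kappa\operatorname{dist}_{L^2}(v,\mathcal A)^2.\tag{4.4}$$

Here $\kappa>0$ depends only on $G$, the masses, and the $D_i$.

### 4.3 Minimizers of the block problem

Let $\bar W$ be the function $W$ associated with $\bar p$ and $\nu^0$.

**Proposition 3.** *For all sufficiently small $\varepsilon>0$:*

*(a) every minimizer of the block problem is the image of $\nu^0$ under an isometry of $\mathbb R^s$;*

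*(b) $\bar W(i,y)>\bar W(i,y_i)$ for all $i$ and all $y\ne y_i$.*

*The threshold for $\varepsilon$ is uniform when the masses range over a compact subset of the open simplex.*

*Proof.* All constants below are independent of small $\varepsilon$ and uniform over such masses. Lemma 3 bounds the diameter of minimizers. Since $\phi\to\infty$, (b) holds outside a fixed ball. We may therefore restrict $t$ to a fixed bounded interval.

Put $f=\phi(t)-\phi(t^0_{ij})$. For every $\delta>0$,

$$\bigl|f-\phi'(t^0_{ij})(t-t^0_{ij})\bigr|\le\delta\,t\,\mathbf 1_{\{i=j\}}+C_\delta f^2.\tag{4.5}$$

To see this, note that the left side is at most $C(t-t^0_{ij})^2$. If $i\ne j$, then $\phi'(t^0_{ij})>0$ and strict monotonicity give $|t-t^0_{ij}|\le C|f|$. If $i=j$, then $Ct^2\le\delta t$ for $t\le\delta/C$, and $f$ is bounded away from zero for larger $t$.

(a) Let $\nu$ be a minimizer, and integrate against $\nu\times\nu$. Set

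$$\bar f=\iint q^0f,\qquad V=\iint q^0(f-\bar f)^2,\qquad U=\iint t\,\mathbf 1_{\{i=j\}}.$$

The normalizer of $\nu$ is $Z^0\iint q^0e^{-f}$. Since $f$ is bounded,

$$0\ge I(\nu)-I(\nu^0)=\log\iint q^0e^{-(f-\bar f)}+\varepsilon\iint\pi f\ \ge\ cV+\varepsilon\iint\pi f.\tag{4.6}$$

In particular, $V=O(\varepsilon)$.

We claim that $U\to0$ as $\varepsilon\to0$, uniformly over minimizers. Partition a ball carrying the output into boundedly many cells of diameter at most $\sqrt\delta$. By Cauchy–Schwarz, the event $\{i=j,\ t\le\delta\}$ has probability at least some $c_\delta>0$. Integrating $|\bar f|\le|f|+|f-\bar f|$ over this event gives $|\bar f|\le C\delta+C_\delta\sqrt V$. Hence $\iint f^2\to0$. Since $f=\phi(t)$ on $\{i=j\}$, the claim follows.

Integrating the same inequality over all of $\{i=j\}$ gives $|\bar f|\le C(U+\sqrt V)$, so

$$\iint f^2\le C(V+U^2).\tag{4.7}$$

Applying (4.4) to each output coordinate gives $\iint\omega^0t\ge\kappa U$ and $\iint\omega^0t^0=0$. By (4.5) with a small fixed $\delta$,

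$$\iint\pi f\ge\frac\kappa2U-C\iint f^2.$$

Substituting this and (4.7) into (4.6), we obtain

$$0\ge(c-C\varepsilon)V+\varepsilon U\left(\frac\kappa2-CU\right).$$

Both parentheses are positive for small $\varepsilon$, so $V=U=0$. By (4.7), $t=t^0_{ij}$ almost everywhere, which proves (a).

(b) Put $f_j=\phi(\|y-y_j\|^2)-\phi(t^0_{ij})$. Then

$$\bar W(i,y)-\bar W(i,y_i)=\sum_jm_j\Bigl[q^0_{ij}\bigl(e^{-f_j}-1+f_j\bigr)+\varepsilon\pi_{ij}f_j\Bigr].$$

By (4.3), $\sum_jm_j\omega^0_{ij}(\|y-y_j\|^2-t^0_{ij})=D_i\|y-y_i\|^2$. Using (4.5) again, the difference above is at least

$$(c-C\varepsilon)\sum_jf_j^2+\frac\varepsilon2D_i\|y-y_i\|^2,$$

which is positive for small $\varepsilon$ and $y\ne y_i$. ∎

### 4.4 Stability of the collapse

Fix $\varepsilon$ as in Proposition 3. Consider a sequence of admissible inputs, or of finite problems with size tending to infinity, and denote their affinities by $p_n$. Suppose each input space is divided into blocks $K_1,\dots,K_N$ of masses $m_i$. Let $i(x)$ be the block of $x$, and put

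$$\Delta_n(x,x')=p_n(x,x')-\bar p_{i(x)i(x')}.$$

In the finite case we set $\Delta_n(a,a)=0$.

**Proposition 4.** *Suppose that*

*(i) $c\le p_n\le C$ for positive constants independent of $n$;*

*(ii) $\sup_{x,j}\bigl|\int_{K_j}\Delta_n(x,x')\,d\mu_X(x')\bigr|\to0$;*

*(iii) the operator norm of the kernel $\Delta_n$ on $L^2(\mu_X)$ tends to zero.*

*Then, for all large $n$, every minimizer has positive loss and has output in an affine subspace of dimension $\ell$.*

*Proof.* It suffices to show that any sequence of minimizers $\mu_n$ has a subsequence along which the conclusion holds. By Lemma 3, we may translate their outputs into a fixed ball. The omitted diagonal in the finite case then changes integrals of bounded functions by $O(1/n)$, and it does not affect stress forms.

*Step 1: convergence in mean.* Let $\nu_n$ be the law of $(i(x),y)$ under $\mu_n$, and pass to a weak limit $\nu$. On a fixed ball, $\phi(\|y-y'\|^2)$ is a uniform limit of finite sums of products of a function of $y$ and a function of $y'$. By (i) and (iii), $\iint\Delta_n\phi(t)\to0$ uniformly over all outputs in that ball.

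Thus the last two terms of (1.4) agree with those of the block problem up to a uniform $o(1)$. Any compactly supported competitor for the block problem can be used in the $n$th problem: draw $y$ from its conditional law given the block, or approximate that law by $m_in$ points in the finite case. It follows that $\nu$ minimizes the block problem.

By Proposition 3(a), after an isometry we have $\int\|y-y_{i(x)}\|\,d\mu_n\to0$, and the normalizers converge to $Z^0$.

*Step 2: uniform convergence.* By Step 1, (i) and (ii), the function $W_n$ associated with $\mu_n$ satisfies $W_n(x,y)-\bar W(i(x),y)\to0$, uniformly in $x$ and in bounded $y$. Apply (4.1) with $y_*=y_i$ on block $i$. Proposition 3(b) gives

$$\|y-y_{i(x)}\|_{L^\infty(\mu_n)}\to0.$$

*Step 3: a dimension count.* By Step 2, the stress of $\mu_n$ satisfies

$$\omega_n=\varepsilon\omega^0+\Delta_n\,\phi'(t^0)+o(1)\quad\text{in }L^\infty(\mu_n\times\mu_n).$$

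The factor $\phi'(t^0)$ is constant on pairs of blocks. Hence the middle term has uniformly small row integrals by (ii). It has small operator norm on $L^2(\mu_n)$ by (iii), after conditioning on $x$. By (3.1), the stress form $\mathcal Q_n$ satisfies

$$|\mathcal Q_n(v)-\varepsilon\mathcal Q^0(v)|\le o(1)\,\|v\|_{L^2(\mu_n)}^2.$$

For large $n$, (4.4) shows that $\mathcal Q_n$ is positive definite on the orthogonal complement of $\mathcal A$ in $L^2(\mu_n)$. This complement is nonzero, so $p\ne q$ and the loss is positive.

If the output were not contained in an affine subspace of dimension $\ell$, the affine functions of $y$ would form a subspace of $L^2(\mu_n)$ of dimension at least $\ell+2$. One of them would be nonzero and orthogonal to $\mathcal A$. But $\mathcal Q_n$ vanishes on affine functions by Lemma 1, a contradiction. ∎

### 4.5 Calibrated inputs with prescribed block averages

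The affinities of t-SNE are symmetrizations of conditional laws that all have the same entropy. We first write $\bar p$ as a symmetrization of conditional laws, and then arrange equal entropies.

**Lemma 5.** *One can choose rational masses $m_i>0$ such that, for all small $\varepsilon$, there are $u_1,\dots,u_N>0$ with*

$$\sum_jm_j\,\bar p_{ij}\,\frac{2u_i}{u_i+u_j}=1\qquad(1\le i\le N).\tag{4.8}$$

*Proof.* Put $k_{ij}=k(\|y_i-y_j\|)\in(0,1]$ and $Z(m)=\sum_{i,j}m_im_jk_{ij}$. Let $m^*$ minimize $Z$ on the closed simplex, with value $Z^*>0$. Then $\sum_jk_{ij}m^*_j\ge Z^*$ for all $i$, with equality on $S^*=\operatorname{supp}m^*$. We claim that every positive probability vector $m$ close enough to $m^*$ satisfies

$$\sum_{i,j\in S}m_im_jk_{ij}<Z(m)\,m(S)\qquad\text{for }\emptyset\ne S\subsetneq\{1,\dots,N\}.\tag{4.9}$$

If $S$ misses $S^*$, the left side is at most $m(S)^2$ and $m(S)$ is small. If $S$ meets $S^*$ without containing it, the strict inequality holds at $m^*$ and hence nearby. If $S\supset S^*$, then

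$$Z(m)-\sum_{i,j\in S}m_im_jk_{ij}=\sum_{i\notin S}m_i\Bigl(2\sum_jk_{ij}m_j-\sum_{j\notin S}k_{ij}m_j\Bigr)>Z(m)\,m(S^c),$$

because each parenthesis is at least $2Z^*-o(1)$ as $m\to m^*$. This proves the claim.

Fix such an $m$ with rational entries. For small $\varepsilon$, (4.9) gives $\sum_{i,j\in S}m_im_j\bar p_{ij}<m(S)$ for the same sets $S$. Consider

$$\Phi(h)=\sum_{i,j}m_im_j\bar p_{ij}\log(e^{h_i}+e^{h_j})-\sum_im_ih_i,\qquad h\in\mathbb R^N.$$

This function is unchanged by adding a constant to $h$. Bound the logarithm below by $\max(h_i,h_j)$ and write $S_\tau=\{i:h_i\le\tau\}$. Then

$$\Phi(h)\ge\int_{\mathbb R}\Bigl(m(S_\tau)-\sum_{i,j\in S_\tau}m_im_j\bar p_{ij}\Bigr)d\tau\ge c\,(\max h-\min h).$$

Thus $\Phi$ attains its minimum. Its critical point equations are (4.8), with $u_i=e^{h_i}$. ∎

**Proposition 5.** *Choose the masses and $\varepsilon$ so that Proposition 3 and Lemma 5 apply. Then the hypotheses of Proposition 4 hold for a sequence of admissible inputs. They also hold for a sequence of finite data sets with Gaussian input kernel and perplexity $n\rho$, where $\rho$ is fixed.*

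*Proof.* Put $\sigma_i=1/u_i$. We choose the input distances at random.

*Step 1: the laws of the distances.* For all large $\Lambda$, there is an absolutely continuous probability measure $\lambda_\Lambda$ on $[0,\Lambda]$ such that

$$\int e^{-\sigma_i\xi}\,d\lambda_\Lambda(\xi)=\int\sigma_i\xi\,e^{-\sigma_i\xi}\,d\lambda_\Lambda(\xi)=\frac{u_i}\Lambda\qquad\text{for all }i.\tag{4.10}$$

Indeed, let $\chi_0=1$, and let $\chi_1,\dots,\chi_r$ list the distinct integrands in (4.10). These functions are linearly independent on $[0,1]$. Choose bounded functions $g_1,\dots,g_r$ supported there with $\int g_j\chi_l=\delta_{jl}$ for $0\le l\le r$. The density

$$\frac1\Lambda\Bigl(\mathbf 1_{[0,\Lambda]}+\sum_{j=1}^rg_j\int_\Lambda^\infty\chi_j\Bigr)$$

is nonnegative for large $\Lambda$, has mass one, and satisfies (4.10).

Fix a sufficiently small $\gamma\in(0,1/e)$, and set

$$\Lambda_{ij}=\frac{u_i+u_j}{2\gamma\bar p_{ij}},\qquad\lambda_{ij}=\lambda_{\Lambda_{ij}},\qquad\rho=e\gamma.$$

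Let $A_i(\sigma)$ and $B_i(\sigma)$ be the integrals of $e^{-\sigma\xi}$ and $\sigma\xi e^{-\sigma\xi}$ against $\sum_jm_j\lambda_{ij}$. Put $F_i=\log\rho-\log A_i-B_i/A_i$.

By (4.8) and (4.10), $A_i(\sigma_i)=B_i(\sigma_i)=\gamma$, so $F_i(\sigma_i)=0$. Also $F_i'(\sigma)>0$, since it equals $\sigma$ times the variance of $\xi$ under the tilted law. Finally, (4.10) shows that

$$h_{ij}(\xi):=\frac{e^{-\sigma_i\xi}+e^{-\sigma_j\xi}}{2\gamma}\qquad\text{satisfies}\qquad\int h_{ij}\,d\lambda_{ij}=\bar p_{ij}.\tag{4.11}$$

*Step 2: sampling.* Let $n\to\infty$ through integers for which every $m_in$ is an integer. Divide $\{1,\dots,n\}$ into blocks of these sizes. For $a<b$, draw $\xi_{ab}=\xi_{ba}$ independently from $\lambda_{i(a)i(b)}$, and put $\xi_{aa}=0$. Let $M$ have zero diagonal and other entries

$$M_{ab}=h_{i(a)i(b)}(\xi_{ab})-\bar p_{i(a)i(b)}.$$

These entries are bounded, centered, and independent up to symmetry. Hence $\mathbb E\operatorname{tr}M^4=O(n^3)$, and $\|M\|/n\to0$ in probability.

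By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the empirical distribution function of $\{\xi_{ab}:i(b)=j\}$ approaches that of $\lambda_{i(a)j}$ in probability, uniformly in $a$ and $j$. Fix realizations along which both convergences hold and $\xi_{ab}>0$ for $a\ne b$.

*Step 3: the inputs.* A symmetric matrix with zero diagonal and other entries sufficiently close to one is the matrix of squared distances of $n$ points in $\mathbb R^{n-1}$. This holds because the Gram matrix of a regular simplex, based at one vertex, is positive definite.

For the finite problem, choose $\eta=\eta_n>0$ small and points with $\|X_a-X_b\|^2=1+\eta\xi_{ab}$ for $a\ne b$. After rescaling $\sigma$, the Gaussian conditional probabilities are proportional to $e^{-\sigma\xi_{ab}}$. The perplexity equation is $F=0$ as in (1.2), with

$$A=\frac1n\sum_{b\ne a}e^{-\sigma\xi_{ab}},\qquad B=\frac1n\sum_{b\ne a}\sigma\xi_{ab}e^{-\sigma\xi_{ab}}.$$

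For the continuum problem, note that $\xi_{ab}^{2/\theta}\to1$ as $\theta\to\infty$ when $a\ne b$. So for a large $\theta=\theta_n$ there are points $x_a\in\mathbb R^{n-1}$ with $\|x_a-x_b\|^\theta=\xi_{ab}$. Let $\mu_X$ be uniform on disjoint closed balls of equal radius around them. Take the radius so small that $\bigl|\|x-x'\|^\theta-\xi_{ab}\bigr|\le1/n$ whenever $x$ is in ball $a$ and $x'$ is in ball $b$. With $w(t)=t$, this input is admissible once $n-1>s$.

*Step 4: calibration.* In both cases, Step 2 shows that $A$, $B$ and $F$ converge to $A_i$, $B_i$ and $F_i$, uniformly over block $i$ and locally uniformly in $\sigma$. Since $F$ is increasing and $F_i$ changes sign at $\sigma_i$, the calibrated parameters converge uniformly to $\sigma_i$. Consequently,

$$p_n=h_{i(a)i(b)}(\xi_{ab})+o(1)$$

uniformly over pairs of distinct points, or over pairs of balls.

The $\xi_{ab}$ are bounded independently of $n$, which gives (i). Convergence of the empirical distributions and (4.11) give (ii). The operator norm of $\Delta_n$ is at most $\|M\|/n+o(1)$, which gives (iii). ∎

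### 4.6 Proofs of Theorems 1 and 2

Parts (a) and (b) of Theorem 1 are Propositions 1 and 2. For (c), work on the almost sure event of [5, Theorem 1]. Suppose that, along a subsequence, the empirical variance of $\mathbf e_n\cdot Y^{(n)}$ tends to zero for some unit vectors $\mathbf e_n$. We may assume that $\mathbf e_n\to\mathbf e$ and that the translated empirical measures converge to an equilibrium $\mu$. Then

$$\iint\min\{1,(\mathbf e\cdot(y-y'))^2\}=0.$$

Thus $\mu$ is flat, contradicting (b). If $d_n^{(s-1)}-d_n^{(s)}\to0$ along a subsequence, we could choose near-minimizers that are flat along that subsequence, which has just been excluded.

Theorem 2 follows from Propositions 4 and 5. Minimizers exist by [5, Theorem 1] in part (a) and by Lemma 3 in part (b). ∎

## 5. Examples of Kernels

By Schoenberg's theorem [12], a finite continuous $\Psi>0$ is negative definite in every dimension exactly when $t\mapsto\Psi(\sqrt t)$ is a Bernstein function, that is, has a completely monotone derivative. This includes $1$, $1+t/\alpha$ and $\sqrt{1+t}$.

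In the other direction, the weights $(1,-2,1)$ show that $\Psi$ is not negative definite on $\mathbb R$ if

$$3\Psi(0)+\Psi(2r)>4\Psi(r)\tag{5.1}$$

for some $r>0$. This is automatic when $\Psi(0)=\infty$. For the rippled Gaussian below, it holds at $r=1$, where the left side exceeds $3.7$ and the right side is below $2.8$. These two tests classify all the output kernels of [5].

| Output kernel | $k(r)$ | $\Psi(r)$ | Flat equilibria |
|---|---|---|---|
| Student | $(1+r^2/\alpha)^{-\alpha}$ | $1+r^2/\alpha$ | Never |
| Gaussian | $e^{-r^2}$ | $1$ | Never |
| Smooth exponential | $e^{2-2\sqrt{1+r^2}}$ | $\sqrt{1+r^2}$ | Never |
| Quartic exponential | $e^{-r^4}$ | $1/(2r^2)$ | Can lie on a line, for all $s$ |
| Quartic rational | $(1+r^4)^{-1}$ | $(1+r^4)/(2r^2)$ | Can lie on a line, for $s\le4$ |
| Rippled Gaussian | $e^{-r^2-0.8\sin(r^2)}$ | $1/(1+0.8\cos(r^2))$ | Can lie on a line, for all $s$ |

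The restriction $s\le4$ comes from Condition 2.

The criterion is not preserved by averaging kernels. For $k(r)=\frac12(e^{-r^2}+e^{-2r^2})$ we have $\Psi(r)=(e^{r^2}+1)/(e^{r^2}+2)$, and

$$3\Psi(0)+\Psi(2r)-4\Psi(r)=\tfrac29r^4+O(r^6)\qquad(r\to0).$$

So this average of two Gaussians allows collapse onto a line, although neither Gaussian does.

The criterion also depends on the dimension. Take $\phi'(t)=1/(2-\cos\sqrt t)$, which satisfies Conditions 1 and 2. Then $\Psi(r)=2-\cos r$ is negative definite on $\mathbb R$. It is not negative definite on $\mathbb R^2$. Otherwise the functions in (3.2) would agree at any two points at distance $2\pi$, and would be constant because such steps connect the plane. Thus this kernel has no flat equilibria for $s=2$, but has them for $s=3$.

## Appendix A. A Triangle That Collapses onto a Line

The inputs of Proposition 5 have many components and high dimension. For the three collapsing kernels in the table, three components in $\mathbb R^3$ suffice when $s=2$.

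**Example 1.** *Assume Conditions 1 and 2. Suppose that $r,\theta>0$ satisfy (5.1) and*

$$k(r)\le1/e,\qquad k(2r)>\bigl(2k(r)\bigr)^{2^\theta}.\tag{A.1}$$

*Take any $d>s$ and the input kernel $e^{-\sigma\|x-x'\|^\theta}$. There are $\rho\in(0,1)$ and a mixture of uniform laws on three balls in $\mathbb R^d$, with noncollinear centers, for which every equilibrium has output on a line.*

With Gaussian input ($\theta=2$), this applies to the quartic rational kernel at $r=2$, since $1/257>(2/17)^4$. It applies to the rippled Gaussian at $r=1$, where $k(1)<0.19$ and $k(2)>0.033>0.38^4$. For the quartic exponential kernel, take $r=2$ and $\theta=5$.

*Proof.* In Section 4.2, take $\ell=1$, the points $y_i=ir$ for $i\in\{-1,0,1\}$, and $\mathbf c=(1,-2,1)$. This is allowed by (5.1). Write $k_1=k(r)$ and $k_2=k(2r)$.

For $\alpha\in(0,k_1]$, put $\beta=2k_1-\alpha<1$. Define positive masses by $m_{-1}=m_1$ and

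$$m_0+2m_1=1,\qquad m_0(1-\beta)=m_1(1+k_2-2\alpha).$$

Then $m_0+2m_1\alpha=m_1+m_0\beta+m_1k_2$. Averaging the two sides with weights $m_0$ and $2m_1$ shows that their common value is $Z^0$.

Let $P$ agree with $\bar p$ except at the entries $P_{0,1}=P_{0,-1}$ and $P_{1,0}=P_{-1,0}$, which we determine by $\sum_jm_jP_{ij}=1$. Both matrices have total mass one, so $P+P^{\mathsf T}=2\bar p$. At $\varepsilon=0$ we have $Z^0P_{01}=\alpha$ and $Z^0P_{10}=\beta$.

Put $E_i=\sum_jm_jP_{ij}\log P_{ij}$ and $H(u)=-u\log u$. At $\varepsilon=0$,

$$Z^0(E_1-E_0)=2m_1H(\alpha)-m_0H(\beta)-m_1H(k_2).$$

This is negative at some small $\alpha=\alpha_0>0$. It is positive at $\alpha=k_1$, because there $m_0<m_1$ and $H(k_2)<H(k_1)$.

For small $\varepsilon>0$, these signs persist and Proposition 3 applies to all $\alpha\in[\alpha_0,k_1]$. Choose $\alpha$ in this interval with $E_0=E_1$. The rows of $P$ are not constant, so $E_0>0$. Set $\rho=e^{-E_0}$ and

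$$\sigma_0=\log\frac{P_{00}}{P_{01}},\qquad\sigma_{\pm1}=\log\frac{P_{11}}{P_{10}},\qquad b^\theta=\frac1{\sigma_1}\log\frac{P_{11}}{P_{1,-1}}.$$

At $\varepsilon=0$ these numbers are positive, and (A.1) gives

$$b^\theta=\frac{\log k_2}{\log\beta}\le\frac{\log k_2}{\log(2k_1)}<2^\theta.$$

Thus $\sigma_i>0$ and $0<b<2$ for small $\varepsilon$, uniformly in $\alpha\in[\alpha_0,k_1]$. Choose a nondegenerate triangle with $\|x_0-x_{\pm1}\|=1$ and $\|x_1-x_{-1}\|=b$. Then $P_{ij}=P_{ii}\,e^{-\sigma_i\|x_i-x_j\|^\theta}$. For the atomic law $\sum_im_i\delta_{x_i}$, we therefore have $F(x_i,\sigma_i)=E_i+\log\rho=0$, and the affinity is $\bar p$.

Replace each atom by the uniform law on a small ball. As the radius tends to zero, the calibrated parameters converge uniformly to $\sigma_i$, as in Step 4 of Proposition 5. Hence $p\to\bar p$ uniformly, and Proposition 4 applies. ∎
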